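# A One-Inequality Proof of the Kaufman–Smith Theorem on Hit-and-Run Direction Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hit-and-Run samples from a target distribution $G$ on a region $S$ by moving along random lines. Suppose that $S$ is open and bounded and that $G$ has a Borel density bounded above and away from zero. Kaufman and Smith proved that, among symmetric direction distributions with density bounded away from zero, exactly one optimizes Doob's bound on the rate of convergence, and that it is characterized by a constant infimal transition density. We give a shorter, self-contained proof. All infimal transition densities have the same mean under one fixed distribution, so existence, uniqueness, necessity and sufficiency follow together from the fact that an infimum cannot exceed a mean.

## 1 Introduction

We study the choice of step directions for Hit-and-Run on an open bounded region $S\subset\mathbb R^n$, with a target density bounded above and away from zero. This section recalls why the choice matters and describes our simplification. Section 2 reviews earlier work, Sections 3 and 4 set up the problem, and Section 5 proves the theorem.

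### 1.1 Uses of direction choice

*Worst-case guarantees* (cf. Doob [4]). A positive lower bound on the transition density of a Markov chain gives a geometric rate of convergence from every starting point. For Hit-and-Run this lower bound depends on the direction distribution. Kaufman and Smith [6, Theorem 4] determined which distribution makes it largest. Throughout, "optimal" refers to this bound and not to the true mixing rate.

*Adaptive sampling* (cf. Kaufman and Smith [6]). The optimal distribution is usually hard to sample, but its form suggested the Artificial Centering heuristic, which builds directions from earlier iterates.

### 1.2 The simplification

The proof in [6] obtains the transition density by computing probabilities of annular sectors and extending from a $\pi$-system. It then establishes sufficiency by contradiction, checks a candidate for existence, and makes a second comparison of densities for necessity and uniqueness.

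Here the transition density comes from one change of variables, and the whole theorem is read off from inequality (5) and its equality case. No result of [6] is assumed. We also verify that the optimal density is measurable, which [6] uses without comment. That step cites a classical projection theorem, needed only when the target density is discontinuous.

## 2 Earlier work

### 2.1 Hit-and-Run algorithms

Smith [9] proved convergence for uniform directions and a uniform target. Bélisle, Romeijn and Smith [1] treated general directions and targets. Later studies use other measures of performance, including mutual information (Christen et al. [3]), Wasserstein contraction for Gaussian targets (Bou-Rabee, Eberle and Oberdörster [2]), and the spectral gap on convex bodies (Kook and Vempala [8]). We know of no proof of the Kaufman–Smith theorem besides the original. Our numbering and comparisons refer to the 1994 manuscript of [6].

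### 2.2 Sources of the argument

The span, the factorization (4) and the formula for the optimizer are due to Kaufman and Smith. After their proof they remark informally that the infimal transition density obeys a normalization involving the span. We write that normalization as an exact mean and use it as the proof.

Bounding a worst case by an average is the familiar method of least favorable priors in minimax theory (cf. Hodges and Lehmann [5]). The change of variables in Lemma 1 is also standard; see [2, equation (4)] for uniform directions.

## 3 The Hit-and-Run Algorithm

Let $V$ be Lebesgue measure on $\mathbb R^n$, and let $\sigma$ be completed surface measure on the unit sphere $\partial B$. Let $S$ be open and bounded, with diameter $d$. The target $G$ has a Borel density $g$ with $0<a\le g\le b<\infty$ on $S$ and $g=0$ elsewhere. For $x\in S$ and $u\in\partial B$, put

$$L(x,u)=\int_{\mathbb R}g(x+ru)\,dr .$$

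Then $0<L\le bd$, and $L$ is Borel by Tonelli's theorem.

Let $H$ be a probability distribution on $\partial B$ with density $h$. One iteration from the current point $x$ is as follows.

**Hit-and-Run iteration**

1) Draw a direction $u$ from $H$.
2) Draw a step $\lambda\in\mathbb R$ from the density $g(x+\lambda u)/L(x,u)$.
3) Move to $x+\lambda u$.

Replacing $h(u)$ by $(h(u)+h(-u))/2$ does not change the chain. As in [6], we therefore work in the class $\mathcal H$ of distributions having an even density bounded away from zero.

## 4 Optimizing the Convergence Bound

Describe a move by a triple in

$$\Omega=\{(x,u,\lambda)\in S\times\partial B\times\mathbb R:\ \lambda\ne0,\ x+\lambda u\in S\},$$

and on this set define

$$s(x,u,\lambda)=\frac{|\lambda|^{n-1}L(x,u)}{g(x+\lambda u)} .$$

The triples $(x,u,\lambda)$ and $(x,-u,-\lambda)$ describe the same move and give the same value of $s$.

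**Lemma 1** *For $H\in\mathcal H$ and $x\in S$, the next iterate has the density on $S$ given by*

$$f_H(x+\lambda u\,|\,x)=\frac{2h(u)}{s(x,u,\lambda)},\qquad (x,u,\lambda)\in\Omega. \tag{1}$$

**Proof:** The pair $(u,\lambda)$ has density $h(u)g(x+\lambda u)/L(x,u)$ with respect to $\sigma(du)\,d\lambda$. The map $(u,\lambda)\mapsto x+\lambda u$ covers each $y\neq x$ twice, with the polar volume element $dy=|\lambda|^{n-1}\sigma(du)\,d\lambda$. Dividing by $|\lambda|^{n-1}$ and adding the two equal contributions gives (1). ■

The *density bound* of $H$ is $\delta_H=\inf f_H(y|x)$, taken over distinct $x,y\in S$. Its interest lies in Doob's estimate [4, p. 197] for the $m$th iterate $x^m$,

$$|\Pr(x^m\in A\mid x^0=x)-G(A)|\le(1-\delta_HV(S))^{m-1}, \tag{2}$$

valid for $x\in S$ and Borel $A\subset S$. We do not use (2) in any proof. It motivates the problem

$$\textbf{(P)}\qquad \text{maximize }\delta_H\text{ over }H\in\mathcal H .$$

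Write $\delta^*$ for the supremum in (P), and call $H$ *optimal* if it attains $\delta^*$.

Pointwise infima can change when $h$ is altered on a null set. Accordingly, the supremum runs over all even densities bounded away from zero, and $H$ is said to attain it, or to satisfy a pointwise condition, when one such density of $H$ does. The proof of necessity in [6] uses the same convention.

## 5 The Optimal Direction Distribution

For $u\in\partial B$, define the *infimal transition density* and the *span* by

$$f_H^*(u)=\inf_{x,\lambda}f_H(x+\lambda u\,|\,x),\qquad \rho(u)=\sup_{x,\lambda}s(x,u,\lambda), \tag{3}$$

where $(x,u,\lambda)$ ranges over $\Omega$ with $u$ fixed. These are the quantities of [6], written in terms of the step $\lambda$. Clearly $\delta_H=\inf_u f_H^*(u)$.

**Lemma 2** *The span is even, measurable, and bounded above and away from zero.*

**Proof:** Evenness follows from the symmetry of $s$. For the upper bound, $s\le(b/a)d^n$. For the lower bound, take a closed ball in $S$ with center $x$ and radius $r>0$. Then $L(x,u)\ge2ar$, so $\rho(u)\ge s(x,u,r)\ge2(a/b)r^n$ for every $u$.

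The set $\{\rho>t\}$ is the projection onto $\partial B$ of the Borel set $\{s>t\}$. A projection of a Borel subset of a product of Polish spaces is measurable for the completion of every finite Borel measure (Lusin; see [7, 14.4 and 21.10]). Hence $\rho$ is measurable. ■

If $g$ is continuous on $S$, the projection theorem is unnecessary: $s$ is lower semicontinuous by Fatou's lemma, so $\{s>t\}$ and its projection are open.

Taking the infimum in (1) gives

$$f_H^*(u)\,\rho(u)=2h(u),\qquad u\in\partial B. \tag{4}$$

We can now prove the theorem of Kaufman and Smith.

**Theorem 3** *Let $S\subset\mathbb R^n$ be open and bounded, and let $G$ have a Borel density on $S$ bounded above and away from zero. Then*

*i) $\mathcal H$ contains exactly one optimal distribution $H^*$.*

*ii) A distribution $H\in\mathcal H$ is optimal if and only if $f_H^*$ is a positive constant.*

**Proof:** Let $R=\int_{\partial B}\rho\,d\sigma$. By Lemma 2, $h^*=\rho/R$ is the density of some $H^*\in\mathcal H$. For every $H\in\mathcal H$, (4) gives

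$$\delta_H=\inf f_H^*\ \le\ \int_{\partial B}f_H^*\,dH^*=\frac1R\int_{\partial B}2h\,d\sigma=\frac2R. \tag{5}$$

Equality holds whenever $f_H^*$ is constant, and by (4) this is the case for $h=h^*$. Thus $\delta^*=2/R$, and every $H$ with constant $f_H^*$ is optimal, including $H^*$.

Conversely, equality in (5) forces $f_H^*=2/R$ almost everywhere, since $h^*>0$. By (4) this says $h=h^*$ almost everywhere. So every optimal $H$ equals $H^*$, whose infimal transition density is the constant $2/R$. ■

The reason for the theorem is visible in (5). Changing $H$ moves infimal transition density from some directions to others but never changes its $H^*$-mean. The worst direction is therefore best served when all directions receive the same value. Note also that the theorem makes $\rho$ a multiple of a probability density, so any proof must account for the measurability in Lemma 2.

The same identity shows that a nearly optimal distribution is close to $H^*$.

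**Corollary 4** *Under the hypotheses of Theorem 3,*

*i) $H^*$ has density $\rho/R$, and $\delta^*=2/R$.*

*ii) For every $H\in\mathcal H$ and measurable $D\subset\partial B$,*

$$|H(D)-H^*(D)|\le1-\delta_H/\delta^*.$$

**Proof:** Part i) was shown above. By (4), $h\ge\delta_H\rho/2=(\delta_H/\delta^*)h^*$, so $H^*(D)-H(D)\le1-\delta_H/\delta^*$. Applying this to the complement of $D$ gives the other sign. ■

## 6 Conclusion

For an open bounded region and a Borel target density bounded above and away from zero, the Kaufman–Smith theorem reduces to one averaging inequality. Polar coordinates give the identity $f_H^*\rho=2h$. Integrating it bounds $\delta_H$ for all direction distributions in $\mathcal H$ at once, and the equality case identifies the optimizer, proves its uniqueness and characterizes it.

## References

[1] Bélisle, C.J.P., H.E. Romeijn and R.L. Smith. 1993. Hit-and-Run Algorithms for Generating Multivariate Distributions. *Mathematics of Operations Research* **18**, 255–266.

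[2] Bou-Rabee, N., A. Eberle and S. Oberdörster. 2024. Ballistic Convergence in Hit-and-Run Monte Carlo and a Coordinate-free Randomized Kaczmarz Algorithm. arXiv:2412.07643.

[3] Christen, J.A., C. Fox, D.A. Pérez-Ruiz and M. Santana-Cibrian. 2012. On Optimal Direction Gibbs Sampling. arXiv:1205.4062.

[4] Doob, J.L. 1953. *Stochastic Processes*. John Wiley & Sons, New York.

[5] Hodges, J.L., Jr. and E.L. Lehmann. 1950. Some Problems in Minimax Point Estimation. *Annals of Mathematical Statistics* **21**, 182–197.

[6] Kaufman, D.E. and R.L. Smith. 1994. Direction Choice for Accelerated Convergence in Hit-and-Run Sampling. Manuscript dated August 13. Journal version: *Operations Research* **46** (1998), 84–95.

[7] Kechris, A.S. 1995. *Classical Descriptive Set Theory*. Springer-Verlag, New York.

[8] Kook, Y. and S.S. Vempala. 2026. Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878.

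[9] Smith, R.L. 1984. Efficient Monte Carlo Procedures for Generating Points Uniformly Distributed over Bounded Regions. *Operations Research* **32**, 1296–1308.
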